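# The Maximal Dimension for Consistent Model Selection Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized information criterion is known to be consistent when its penalty $\lambda_n$ slightly exceeds $2\log p_n$, where $p_n$ is the number of covariates. We ask how many covariates a given penalty can handle when the design is as favorable as possible. The answer is governed by the logarithm of the smallest sparse eigenvalue $\rho_n$. With Gaussian errors and $\rho_n\to0$, consistency forces $\log p_n\le(1+o(1))\lambda_n\log(1/\rho_n)$ on every design. We construct designs that attain this order for searches of bounded size, and attain it up to a power of $\log\log(1/\rho_n)$ for searches of size up to $n/\lambda_n$. In particular, when $\rho_n$ may decay polynomially in $n$, the maximal dimension for the ordinary BIC is $\exp\{(\log n)^{2+o(1)}\}$.

**Keywords:** model selection consistency, minimal penalty, BIC, sparse Riesz condition, Gaussian width

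## 1. Introduction

An information criterion must penalize more heavily as the number of covariates grows. Chen and Chen (2008), Zhang and Shen (2010) and Fan and Tang (2013) give penalties that suffice for consistency in high dimensions. Kim, Kwon and Choi (2012), referred to below as KKC, treat the whole class of generalized information criteria (GIC). For Gaussian errors they require $\lambda_n-2\log p_n-\log\log p_n\to\infty$, which covers the BIC when $p_n=n^\gamma$ with $\gamma<1/2$. Orthogonal designs show that the term $2\log p_n$ cannot be lowered in general. See Birgé and Massart (2007) and Baraud et al. (2009) for minimal penalties in that setting.

KKC, however, allow the smallest sparse eigenvalue $\rho_n$ to decay like a power of $n$, so their designs can be very far from orthogonal. Correlated covariates offer fewer distinct ways to fit noise. For this reason Broman and Speed (2002) and Bogdan et al. (2008) calibrate the penalty to the correlation of genetic markers, and Hebiri and Lederer (2013) reduce the tuning parameter of the LASSO. This leads to our question. *What is the largest number of covariates for which a given GIC is consistent on some design with sparse eigenvalue at least $\rho_n$?*

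The closest results we know concern the signal strength needed by best subset selection. Guo et al. (2020) obtain a necessary condition by assuming that polynomially many spurious covariates are well separated. Roy et al. (2023) use design-dependent measures of complexity. We know of no earlier work that determines how small such complexity can be for given $p_n$ and $\rho_n$.

We show that correlation can reduce the required penalty by a factor of order $\log(1/\rho_n)$ at most, and that essentially this reduction occurs. The first statement comes from pairs of covariates. The second is harder, because one design must control all subsets of all sizes, for every true model.

Section 2 fixes notation, and Section 3 states the results with examples. Section 4 contains remarks and Section 5 concludes. The proofs are in the appendices.

## 2. Generalized Information Criterion

We observe $Y_n=\mathbf X_n\beta^*+\varepsilon_n$, where $\varepsilon_n\sim N(0,\sigma^2\mathbf I)$ and $\mathbf X_n$ is a fixed $n\times p_n$ matrix with columns $X_n^j$. The variance is known, except in Section 4.3. Let $\pi_n^*$ be the support of $\beta^*$ and let $q_n=|\pi_n^*|$.

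Put $R_n(\beta)=\|Y_n-\mathbf X_n\beta\|^2$, and let $\hat\beta_\pi$ minimize $R_n$ among vectors supported on $\pi$. The $\mathrm{GIC}_{\lambda_n}$ with search size $s_n\ge1$ selects
$$\hat\pi_{\lambda_n}=\operatorname{argmin}_{|\pi|\le s_n}\ R_n(\hat\beta_\pi)+\lambda_n|\pi|\sigma^2 .$$
It is consistent if $\Pr(\hat\pi_{\lambda_n}=\pi_n^*)\to1$. Throughout, $\lambda_n\to\infty$.

We write $\mathbf X_\pi$ for the submatrix with columns in $\pi$, and $\mathbf M_\pi$ for the projection onto its range. Let $\rho_n(s)$ be the smallest eigenvalue of $\mathbf X_\pi'\mathbf X_\pi/n$, minimized over $|\pi|\le s$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3. The Maximal Dimension of the GIC

### 3.1 Regularity Conditions

Let $\ell_n$ be a positive sequence, which measures the collinearity that is allowed.

- B1: $\|X_n^j\|^2\le n$ for all $j$.
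- B2: $\rho_n(2s_n)\ge e^{-\ell_n}$.
- B3: $q_n\le s_n$, and $ne^{-\ell_n}\beta_j^{*2}\ge9\lambda_n\sigma^2$ for all $j\in\pi_n^*$.

B1 is condition A1 of KKC after rescaling. With $\ell_n=c_1\log n$ and $0<c_1<1/2$, B2 implies their sparse Riesz condition A3. In that case B3 follows, for large $n$, from their A4, A5 and upper bound on $\lambda_n$.

### 3.2 The Main Theorems

The first theorem applies to every design and every signal strength.

**Theorem 1** *Assume B1, $q_n+2\le\min(s_n,p_n)$ and $\rho_n(q_n+2)>0$. If the $\mathrm{GIC}_{\lambda_n}$ is consistent, then for every $\delta\in(0,1]$ and all large $n$,*
$$\log(p_n-q_n)\le(1+\delta)\,\lambda_n\log\frac{200}{\delta^2\rho_n(q_n+2)}.$$
*In particular, if $\rho_n(s_n)\ge e^{-\ell_n}$ and $\ell_n\to\infty$, then $\log(p_n-q_n)\le(1+o(1))\lambda_n\ell_n$.*

The second theorem is the converse.

**Theorem 2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $h_n=\log\{2+\min(s_n,\ell_n)\}$, and suppose that*
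$$\ell_n\ge C_0,\qquad C_0h_n^3\le\lambda_n\le n/s_n,\qquad \log p_n\le c_0\,\frac{\lambda_n\ell_n}{h_n^6}.$$
*Then for all large $n$ there is an $n\times p_n$ design satisfying B1 and B2 on which*
$$\Pr(\hat\pi_{\lambda_n}\ne\pi_n^*)\le e^{-\lambda_n/13}$$
*for every $\beta^*$ that satisfies B3 and $\log(q_n+1)\le c_0\lambda_n$.*

The two bounds have the same order when $s_n$ is bounded. In general they differ by a factor $O(\log^6\ell_n)$, however large the search is.

In the examples, $\ell_n=c_1\log n$ with $c_1>0$ fixed, and $q_n+2\le s_n\le n/\lambda_n$. Statements of consistency refer to the true models allowed in Theorem 2.

**Example 1** *The BIC has $\lambda_n=\log n$. By Theorem 1, it can be consistent only if $\log p_n\le(c_1+o(1))\log^2n$. By Theorem 2, it is consistent on suitable designs with $\log p_n\asymp\log^2n$ when $s_n$ is bounded, and with $\log p_n\asymp\log^2n/(\log\log n)^6$ for any $s_n\le n/\log n$. So the BIC can handle more covariates than any power of $n$, but only quasi-polynomially many.*

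**Example 2** *Let $p_n=n^\gamma$ for any $\gamma>0$. If $s_n$ is bounded, every diverging penalty is consistent on some design satisfying B1 and B2. For general $s_n$, the penalty $\lambda_n=(\log\log n)^7$ is enough.*

**Example 3** *Let $\log p_n\asymp n^\gamma$ and $\lambda_n=n^\xi$. Example 3 of KKC gives consistency for $\gamma<\xi<1$. Theorem 1 gives inconsistency for $\xi<\gamma$ on every design satisfying their conditions. No admissible correlation structure moves this boundary.*

## 4. Remarks

### 4.1 The Constant in Theorem 1

The factor $1+o(1)$ cannot be improved. Take $\beta^*=0$, $s_n=2$, $2\lambda_n\le n$ and $\ell_n\to\infty$. Fix $\delta\in(0,1)$, and put $d=\lfloor2(1-\delta)\lambda_n\rfloor$ and $\eta^2=10e^{-\ell_n}$.

Let $\{t_j\}$ be a maximal $\eta$-separated subset of the unit sphere of $\mathbb R^d$. By fact (G4) of Appendix A, it has at least $\eta^{-(d-1)}$ points. Set
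$$X_n^j=\sqrt{n/5}\;(2,t_j',0,\dots,0)'.$$
Then B1 holds, $\rho_n(2)\ge\eta^2/10=e^{-\ell_n}$, and $\log p_n\ge(1-\delta+o(1))\lambda_n\ell_n$.

Let $(z_0,z)\in\mathbb R\times\mathbb R^d$ be the first $d+1$ coordinates of $\varepsilon_n/\sigma$. One covariate lowers $R_n/\sigma^2$ by at most $(2|z_0|+\|z\|)^2/5$, and two lower it by at most $z_0^2+\|z\|^2$. With probability tending to one, these are below $\lambda_n$ and $2\lambda_n$ respectively. Hence the GIC is consistent.

### 4.2 Effective Numbers of Tests

Theorem 1 cannot be obtained by examining covariates one at a time. Suppose that $\beta^*=0$, $p_n\le n$ and $\mathbf X_n'\mathbf X_n/n=(1-\rho)\mathbf 1\mathbf 1'+\rho\mathbf I$. The largest squared marginal statistic is $O_p(1+\rho\log p_n)$, which is bounded when $\rho=1/\log p_n$. Yet any search that includes pairs needs $\lambda_n\ge(1-o(1))\log p_n/\log\log p_n$. A penalty calibrated from marginal statistics can therefore be far too small for subset search.

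### 4.3 Estimated Variance and Other Errors

Suppose that $\sigma^2$ is replaced by an estimator with $a\le\hat\sigma^2/\sigma^2\le b$ with probability tending to one, where $0<a\le b<\infty$. The proof of Theorem 1 applies with $b\lambda_n$ in place of $\lambda_n$. The proof of Theorem 2 gives consistency if the design is built for $a\lambda_n$ and B3 holds for $b\lambda_n$.

Theorem 1 needs some assumption on the error distribution. With errors equal to $\pm\sigma$ and $\mathbf X_n=\sqrt n\,\mathbf I$, no penalty above one ever admits a noise variable.

## 5. Concluding Remarks

KKC suggest writing penalties as $\lambda_n=\alpha_n\log p_n$. Orthogonal designs require $\alpha_n$ to be about 2, while the most favorable designs require $\alpha_n=\{\log(1/\rho_n)\}^{-1+o(1)}$. The designs that attain this are extremal constructions, and we do not suggest that they are typical of data.

We have not determined the correct power of $h_n$ in Theorem 2. In particular, we do not know whether a growing search must cost more than a constant factor.

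## Appendix A. Proof of Theorem 1

For a bounded subset $T$ of a Euclidean space, let $w(T)=\mathrm E\sup_{v\in T}\langle z,v\rangle$ with $z$ standard normal. We use four standard facts. For the first three, see Gordon (1988) and Vershynin (2018).

- **(G1)** If $\|v\|\le R$ on $T$, the supremum exceeds $w(T)+Rt$ with probability at most $e^{-t^2/2}$. The same holds for falling below $w(T)-Rt$. A union of $N$ such sets $T_i$ has width at most $\max_iw(T_i)+R\sqrt{2\log N}$.
- **(G2)** Let $T$ consist of unit vectors, and let $G$ have $m$ rows and independent standard normal entries. Each of the following holds with probability at least $1-e^{-t^2/2}$:
$$\inf_T\|Gv\|\ge\sqrt{m-1}-w(T)-t,\qquad\sup_T\|Gv\|\le\sqrt m+w(T)+t.$$
- **(G3)** If the increments of one centered Gaussian process have variances no larger than those of another, its expected supremum is no larger.
- **(G4)** A uniform unit vector in $\mathbb R^d$, $d\ge2$, lies within distance $\eta$ of a given line through the origin with probability at most $\eta^{d-1}$. This follows by rescaling the integral of the $\mathrm{Beta}((d-1)/2,1/2)$ density of the squared distance.

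**Proof of Theorem 1.** Write $\rho=\rho_n(q_n+2)\le1$ and $N=p_n-q_n$. For $j\notin\pi_n^*$, put $a_j=(\mathbf I-\mathbf M_{\pi_n^*})X_n^j/\sqrt n$. Then $\|a_j\|\le1$. For $i\ne j$, we have $a_i-a_j=\mathbf X_n\beta/\sqrt n$ for some $\beta$ supported on $\pi_n^*\cup\{i,j\}$ with $\|\beta\|^2\ge2$. Hence $\|a_i-a_j\|^2\ge2\rho$.

Let $T$ be the set of vectors $u_{ij}=(a_i-a_j)/\|a_i-a_j\|$. Adding $i$ and $j$ to the true model lowers $R_n$ by at least $\langle\varepsilon_n,u_{ij}\rangle^2$. Consistency therefore implies that $\max_T\langle\varepsilon_n/\sigma,u\rangle\le\sqrt{2\lambda_n}$ with probability tending to one. By (G1), $w(T)\le\sqrt{2\lambda_n}+2$ for large $n$.

Take a Gaussian matrix $G$ with $m=\lfloor2(1+\delta)\lambda_n\rfloor$ rows. Since $1-(1+\delta)^{-1/2}>\delta/4$, (G2) shows that for large $n$, with probability at least $1-e^{-2}$,
$$\min_T\|Gu\|\ge\sqrt{m-1}-\sqrt{2\lambda_n}-4\ge\delta\sqrt m/4.$$
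By Markov's inequality, $\sum_j\|Ga_j\|^2\le2mN$ with probability at least $1/2$. Fix a $G$ with both properties.

At least $N/2$ of the points $Ga_j/\sqrt m$ lie in the ball of radius 2 in $\mathbb R^m$, and their mutual distances are at least $\delta\sqrt\rho/3$. Comparing volumes gives
$$N/2\le\Big(1+\frac{12}{\delta\sqrt\rho}\Big)^m\le\Big(\frac{169}{\delta^2\rho}\Big)^{(1+\delta)\lambda_n}.$$
Since $\lambda_n\to\infty$, replacing 169 by 200 absorbs the factor 2. ∎

## Appendix B. Proof of Theorem 2

For a finite family $x=(x_j)$ of vectors in a Euclidean space, let $V_\pi$ be the span of $\{x_j:j\in\pi\}$. Define
$$w_k(x,\pi)=w\big(\{v:\ \|v\|\le1,\ v\perp V_\pi,\ v\in V_{\pi\cup S}\text{ for some }|S|\le k\}\big).$$
This measures how much noise $k$ covariates can fit beyond the model $\pi$.

Lemma 3 shows that vectors described by few polynomial parameters fit little noise, however many such vectors there are. Lemma 4 finds many vectors of this kind whose small subsets are well enough conditioned. Lemma 5 arranges them along a tree to handle large subsets. We then project the resulting family to $\mathbb R^n$.

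**Lemma 3** *Let $f$ be a polynomial map of degree at most $\Delta\ge1$ from $\mathbb R^m$ to a Euclidean space, and let $B=\{0\}\cup\{f(y):\|f(y)\|\le1\}$. Then $w(B)^2\le Cm\log(2\Delta)$.*

Zhang and Kileel (2023) give related covering bounds that involve the ambient dimension. We avoid that dependence by using classical results on VC classes.

**Proof.** For each $z$, the function $y\mapsto\langle z,f(y)\rangle$ is a polynomial of degree at most $\Delta$. By Goldberg and Jerrum (1995), the halfspaces $\{z:\langle z,f(y)\rangle\ge0\}$ therefore form a class of VC dimension at most $D=Cm\log(2\Delta)$. For any probability measure and $0<\delta<1$, their indicators have an $L^2$ net of radius $\delta$ and size at most $(2/\delta)^{CD}$ (Vershynin, 2018, Section 8.3).

Under the standard Gaussian measure, the squared $L^2$ distance between halfspaces with unit normals $u,u'$ is their angle divided by the straight angle. This is at least $\|u-u'\|/4$. Thus $T=\{f(y)/\|f(y)\|:f(y)\ne0\}$ has a $4\delta^2$-net of size $(2/\delta)^{CD}$. Dudley's entropy integral gives $w(B)\le w(T\cup\{0\})\le C\sqrt D$. ∎

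**Lemma 4** *Let $d,K\ge2$ and $N\ge1$ be integers, and let $r$ be the least integer with $2^r>K$. For $a$ in an index set of size $2^{dN}$, one can choose unit vectors $t_1(a),\dots,t_r(a)\in\mathbb R^d$ such that the tensors*
$$\psi(a)=t_1(a)\otimes\cdots\otimes t_r(a),\qquad\phi(a)=\psi(a)\otimes\psi(a)$$
*satisfy*
$$\Big\|\sum_a\beta_a\phi(a)\Big\|\ge\mu_N\|\beta\|,\qquad\mu_N=\exp\{-Cr^2(N+r)\},\tag{1}$$
*whenever $\beta$ has at most $K$ nonzero entries.*

Step 1 below is a small-ball estimate of the kind used in the smoothed analysis of tensor decompositions (Bhaskara et al., 2014). Step 3 uses a quantitative form of Sylvester's rank inequality.

**Proof.** Choose all $t_i(a)$ independently and uniformly on the sphere. Let $\delta=2^{-41N}/r$.

*Step 1: distance from a subspace.* We claim that for every $i\ge0$ and every subspace $W\subset(\mathbb R^d)^{\otimes i}$ with $\dim W<2^i$,
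$$\Pr\{\operatorname{dist}(t_1\otimes\cdots\otimes t_i,W)<\delta^i\}\le i(2\delta)^{d-1}.\tag{2}$$
This is trivial for $i=0$, where the empty product is the scalar 1.

For $i\ge1$ and a unit vector $t$, consider the quadratic form $y\mapsto\operatorname{dist}(t\otimes y,W)^2$. Let $W_t$ be the span of its eigenvectors with eigenvalue below $\delta^2$. Then
$$\operatorname{dist}(t\otimes y,W)\ge\delta\operatorname{dist}(y,W_t).$$

Call $t$ bad if $\dim W_t\ge2^{i-1}$. If $t$ and $\tilde t$ are both bad, counting dimensions gives a nonzero pair $(y,\tilde y)\in W_t\times W_{\tilde t}$ such that $t\otimes y-\tilde t\otimes\tilde y$ is orthogonal to $W$. It follows that
$$\sin\angle(t,\tilde t)\max(\|y\|,\|\tilde y\|)\le\|t\otimes y-\tilde t\otimes\tilde y\|\le\delta(\|y\|+\|\tilde y\|).$$
So all bad vectors lie within $2\delta$ of one line. By (G4), $t_1$ is bad with probability at most $(2\delta)^{d-1}$. If it is not bad, the induction hypothesis applies to $W_{t_1}$. This proves (2).

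*Step 2: most singular values are not small.* For $i=r$, the bound in (2) is at most $\kappa=2^{-20dN}$. In a list of $m\le K$ distinct indices, call a position good if its tensor $\psi$ is at distance at least $\delta^r$ from the span of the preceding ones. By successive conditioning, the probability that some list has $m/8$ or more positions that are not good is at most
$$\sum_{m\ge1}2^{dNm}\,2^m\kappa^{m/8}\le\sum_{m\ge1}4^{-m}<1.$$
Fix a realization with no such list.

Let $\Psi$ be the matrix whose columns are $m\le K$ of the $\psi(a)$. More than $7m/8$ of its columns are good, and their Gram determinant is at least $\delta^{2rm}$. Their squared singular values sum to at most $m$, so the product of any subcollection of these is at most $e^m$.

Put $\tau=(\delta^r/2)^8$. If $m/8$ or more of these singular values were below $\tau$, the determinant would be at most $e^m\tau^{m/4}<\delta^{2rm}$, a contradiction. Hence $\Psi$ has more than $3m/4$ singular values that are at least $\tau$.

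*Step 3: squaring.* Identify $\phi(a)$ with the matrix $\psi(a)\psi(a)'$, and scale $\beta$ so that $\max|\beta_a|=1$. Put $\eta=\tau^2/(2K)$ and $m_j=\#\{a:|\beta_a|\ge\eta^j\}$. Since $1\le m_j<2^r$, there is $j\in\{0,\dots,2r-1\}$ with $m_{j+1}\le3m_j/2$. Set $m=m_j$ and split
$$\sum_a\beta_a\psi(a)\psi(a)'=\Psi\Lambda\Psi'+B_2+B_3,$$
according as $|\beta_a|$ lies in $[\eta^j,1]$, $[\eta^{j+1},\eta^j)$ or $[0,\eta^{j+1})$. Here $\Lambda$ is an $m\times m$ diagonal matrix, $B_2$ has rank at most $m/2$, and $\|B_3\|_{\rm op}\le K\eta^{j+1}$.

Let $U$ and $V$ be the left and right singular subspaces of $\Psi$ for singular values at least $\tau$. By Step 2, the space $\{y\in U:\Lambda\Psi'y\in V\}$ has dimension greater than $m/2$. It therefore contains a unit vector $y$ with $B_2y=0$. For this vector, $\|\Psi\Lambda\Psi'y\|\ge\tau^2\eta^j$. The operator norm of the whole sum, and hence its Frobenius norm, is at least
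$$\tau^2\eta^j-K\eta^{j+1}=K\eta^{j+1}\ge\eta^{2r}\|\beta\|.$$
Finally, $\log(1/\eta)\le Cr(N+r)$, which gives (1). ∎

Applying (1) coordinatewise shows that for vectors $u_a$, at most $K$ of them nonzero,
$$\Big\|\sum_a\phi(a)\otimes u_a\Big\|^2\ge\mu_N^2\sum_a\|u_a\|^2.\tag{3}$$

**Lemma 5** *Let $d\ge2$ and $g\ge1$ be integers, and let $L=2^g$. There is a family $x$ of $2^{dL}$ vectors of norm at most one whose Gram matrix has smallest eigenvalue at least $\exp(-CLg^3)$, and such that*
$$w_k(x,\pi)^2\le Ck\{dg^3+\log(|\pi|+1)\}\quad\text{for all }k\ge1\text{ and all }\pi.$$

**Proof.** *Step 1: construction.* Index the family by words $a=(a_1,\dots,a_L)$ over an alphabet of size $2^d$. Their prefixes are the nodes of a tree of depth $L$.

A dyadic interval is a set $\{i2^u+1,\dots,(i+1)2^u\}\subset\{1,\dots,L\}$ with integers $i,u\ge0$. For each dyadic interval $J$, apply Lemma 4 with $N=|J|$ and $K=2L$, so that $r=g+2$. This gives unit vectors $\phi_J(a_J)$ indexed by the subwords $a_J$.

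Let $\mathcal D_m$ be the partition of $\{m+1,\dots,L\}$ into maximal dyadic intervals, and let $J_m$ be its first interval. Define
$$\Phi_m(a)=\bigotimes_{J\in\mathcal D_m}\phi_J(a_J),\qquad\Phi_L(a)=1,\qquad\theta_0=\frac12,\qquad\theta_{m+1}=\frac{\theta_m\,\mu_{|J_m|}}{2L}.$$
The ambient space has one orthogonal block for each node. For $m=0,\dots,L$, the vector $x_a$ equals $\theta_m\Phi_m(a)$ in the block of its prefix of length $m$. It vanishes in all other blocks.

Clearly $\|x_a\|\le1$. The leaf blocks give $\|\sum\beta_ax_a\|\ge\theta_L\|\beta\|$. The $J_m$ are distinct dyadic intervals, so $\sum_m|J_m|\le L(g+1)$. Therefore $\log(1/\theta_L)\le CLg^3$, which proves the eigenvalue bound.

*Step 2: decay below a node with few words.* Let $v=\sum\beta_ax_a$ have blocks $v_\nu$. Suppose that the node $\nu$ has depth $m<L$ and is a prefix of at most $2L$ words with $\beta_a\ne0$. With $\bar m=m+|J_m|$, we can write
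$$\Phi_m(a)=\phi_{J_m}(a_{J_m})\otimes\Phi_{\bar m}(a),\qquad\Phi_{m+1}(a)=\chi(a_{J_m})\otimes\Phi_{\bar m}(a),$$
where $\chi(a_{J_m})$ is a unit vector.

Let $u_b$ be the sum of $\beta_a\Phi_{\bar m}(a)$ over words $a$ with prefix $\nu$ and $a_{J_m}=b$. By (3),
$$\|v_\nu\|^2\ge\theta_m^2\mu_{|J_m|}^2\sum_b\|u_b\|^2.$$
Each $b$ contributes $\theta_{m+1}\chi(b)\otimes u_b$ to exactly one child of $\nu$. The Cauchy–Schwarz inequality gives
$$\sum_{\omega\text{ child of }\nu}\|v_\omega\|^2\le2L\,\theta_{m+1}^2\sum_b\|u_b\|^2\le\frac{\|v_\nu\|^2}{2L}.$$
The hypothesis on $\nu$ passes to its descendants, so iteration yields
$$\sum_{\omega\text{ strictly below }\nu}\|v_\omega\|^2\le\|v_\nu\|^2/L.\tag{4}$$

*Step 3: types.* Fix $k$ and $\pi$, put $q=|\pi|$, and let $S$ be disjoint from $\pi$ with $|S|\le k$. Let $H_S$ consist of the root and all nodes that are prefixes of more than $L$ words of $S$. Define $H_\pi$ in the same way, and call the nodes of $H_S\cup H_\pi$ heavy. The heavy nodes form a subtree that contains no full word. Counting depth by depth shows that $H_S$ has at most $k$ nonroot nodes and $H_\pi$ has at most $q$.

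Let $Q$ be the projection onto the blocks of the heavy nodes and their children. Every other node lies strictly below a nonheavy child of a heavy node. Such a child is a prefix of at most $2L$ words of $\pi\cup S$. So (4) gives
$$\|(I-Q)v\|\le L^{-1/2}\|Qv\|\qquad\text{for all }v\in V_{\pi\cup S}.\tag{5}$$

Let $\nu(a)$ be the shortest nonheavy prefix of $a$. The *type* of $S$ consists of $H_S$ and the multiset $\{\nu(a):a\in S\}$. A subtree with $j$ nonroot nodes is specified by one of at most $4^j$ shapes and by $j$ letters, so there are at most $2^{(d+2)k+1}$ choices of $H_S$. The multiset has at most $k$ elements drawn from at most $2^d(q+k+1)$ nodes, which gives at most $\{e2^d(q+3)\}^k$ choices. Thus
$$\log\#\{\text{types}\}\le Ck\{d+\log(q+1)\}.\tag{6}$$

*Step 4: each type has few parameters.* Fix a type, which determines $Q$. If $a\in S$ and $\nu(a)$ has depth $m$, then $Qx_a$ consists of $\theta_i\Phi_i(a)$ for $i\le m$, placed in known blocks. The factors $\phi_J(a_J)$ with $J\subset\{1,\dots,m\}$ are determined by $\nu(a)$.

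Consider any other interval $J\in\mathcal D_i$ with $i\le m$ and $J\ne\{1,\dots,L\}$. By maximality, its dyadic parent contains an integer at most $m$. The parent also contains an integer greater than $m$, so it contains $m$. There are only $g$ such parents. Hence at most $2g+1$ factors are undetermined.

Each factor is a polynomial of degree $2r$ in $rd$ variables. For all $S$ of the given type and all $\beta$, the vector $Q\sum_{a\in S}\beta_ax_a$ therefore lies in the image of a single polynomial map, with at most $Ckdg^2$ variables and degree at most $Cg^2$.

*Step 5: the width.* Let $v\in V_{\pi\cup S}$ satisfy $v\perp V_\pi$ and $\|v\|\le1$. Let $P$ be the projection onto $QV_\pi$, which depends only on the type. Write $v=v^{(1)}+v^{(2)}$, where
$$v^{(1)}=(I-P)Qv,\qquad v^{(2)}=PQv+(I-Q)v.$$

The map $(I-P)Q$ annihilates $V_\pi$. So $v^{(1)}$ lies in the image of the polynomial map of Step 4 composed with $I-P$, and it has norm at most one. By Lemma 3, (6) and (G1), the set of all $v^{(1)}$ has squared width at most $Ck\{dg^3+\log(q+1)\}$.

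For $u\in V_\pi$, orthogonality and (5) give
$$|\langle Qv,Qu\rangle|=|\langle(I-Q)v,(I-Q)u\rangle|\le\|Qu\|/L.$$
Hence $\|PQv\|\le1/L$ and $\|v^{(2)}\|\le2L^{-1/2}$. For fixed $S$, the vector $v^{(2)}$ is linear in $v$, so it lies in a space of dimension at most $k$. There are at most $2^{(dL+1)k}$ sets $S$. By (G1), the set of all $v^{(2)}$ has width at most
$$2L^{-1/2}\big\{\sqrt k+\sqrt{2k(dL+1)}\big\}\le C\sqrt{kd}.$$
Adding the two widths proves the lemma. ∎

**Proof of Theorem 2.** We drop the subscript $n$.

*Step 1: choice of the family.* Put $d=\lfloor c'\lambda/h^3\rfloor$, where $c'$ is a small absolute constant. Taking $C_0$ large ensures that $d\ge2$.

If $s\ge\ell$, use Lemma 5 with the largest $g$ for which its eigenvalue bound is at least $e^{-\ell/2}$. Then $g\le Ch$ and $L\ge c\ell/h^3$.

If $s<\ell$, use the family $\phi(a)$ of Lemma 4 with $K=2s$ and $N=\lfloor c\ell/r^2\rfloor$. Here $r\le Ch\le C\log\ell$, so $N\ge r$ for large $C_0$, and $\mu_N^2\ge e^{-\ell/2}$ for small $c$. A combination of $k$ members, projected orthogonally to $V_\pi$, is a polynomial of degree $2r+1$ in $k(rd+1)$ variables. Lemma 3 gives $w_k(x,\pi)^2\le Ckdh^3$.

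In both cases, choose $c'$ and then $c_0\le1/4$ sufficiently small. The family has at least $\exp(c_0\lambda\ell/h^6)$ members, and we keep $p$ of them. They have norm at most one, any $2s$ of them have Gram eigenvalues at least $e^{-\ell/2}$, and
$$w_k(x,\pi)\le\sqrt{k\lambda}/20\qquad\text{whenever }\log(|\pi|+1)\le c_0\lambda.\tag{7}$$

*Step 2: projection to $\mathbb R^n$.* By (7), $w_{3s}(x,\emptyset)\le\sqrt n/10$. For large $n$, (G2) gives a matrix $G$ with $n$ rows such that
$$\tfrac34\sqrt n\,\|v\|\le\|Gv\|\le\tfrac32\sqrt n\,\|v\|$$
on all spans of at most $3s$ members. Define $X^j=\frac23Gx_j$. For every $\beta$ with at most $3s$ nonzero entries,
$$\tfrac12\Big\|\sum\beta_jx_j\Big\|\le\|\mathbf X\beta\|/\sqrt n\le\Big\|\sum\beta_jx_j\Big\|.\tag{8}$$
This gives B1. It also gives $\rho(2s)\ge e^{-\ell/2}/4\ge e^{-\ell}$, which is B2.

Now fix any admissible $\beta^*$. Define the seminorms
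$$\|\beta\|_X=\|(\mathbf I-\mathbf M_{\pi^*})\mathbf X\beta\|/\sqrt n,\qquad\|\beta\|_x=\operatorname{dist}\Big(\sum\beta_jx_j,V_{\pi^*}\Big).$$
Minimizing (8) over the coordinates in $\pi^*$ shows that $\frac12\|\beta\|_x\le\|\beta\|_X\le\|\beta\|_x$ when $\beta$ has at most $2s$ nonzero entries.

For $k\le s$, apply (G3) on the set of $k$-sparse $\beta$ with $\|\beta\|_X\le1$. On this set $\|\beta\|_x\le2$, so
$$w_k(\mathbf X,\pi^*)\le2w_k(x,\pi^*)\le\sqrt{k\lambda}/10.\tag{9}$$

*Step 3: consistency.* Let $U(S)=\|(\mathbf M_{\pi^*\cup S}-\mathbf M_{\pi^*})\varepsilon\|$. By (9) and (G1), outside an event of probability at most $\sum_{k\ge1}e^{-0.08k\lambda}$,
$$U(S)^2\le\lambda\sigma^2|S|/4\qquad\text{for all }|S|\le s.\tag{10}$$

Let $\hat\beta^*=\hat\beta_{\pi^*}$. For $j\in\pi^*$, the error $\hat\beta_j^*-\beta_j^*$ is centered normal with variance at most $\sigma^2e^\ell/n$. By B3, outside an event of probability at most $2qe^{-\lambda/2}$,
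$$ne^{-\ell}\hat\beta_j^{*2}\ge4\lambda\sigma^2\qquad\text{for all }j\in\pi^*.\tag{11}$$
For large $n$, these two probabilities sum to at most $e^{-\lambda/13}$.

Assume (10) and (11), and take $\pi\ne\pi^*$ with $|\pi|\le s$. Put $\pi^+=\pi\setminus\pi^*$, $\pi^-=\pi^*\setminus\pi$ and $u=\mathbf X(\hat\beta_\pi-\hat\beta^*)$. By B2 and (11), $\|u\|^2\ge4\lambda\sigma^2|\pi^-|$. Since $u$ lies in the range of $\mathbf M_{\pi^*\cup\pi^+}$,
$$
\begin{aligned}
R(\hat\beta_\pi)-R(\hat\beta^*)&=\|u\|^2-2\langle(\mathbf I-\mathbf M_{\pi^*})\varepsilon,u\rangle\\
&\ge\|u\|^2-2U(\pi^+)\|u\|\\
&\ge\tfrac12\|u\|^2-2U(\pi^+)^2\\
&\ge\lambda\sigma^2\big(2|\pi^-|-|\pi^+|/2\big).
\end{aligned}
$$
The penalties differ by $\lambda\sigma^2(|\pi^+|-|\pi^-|)$. So the criterion at $\pi$ exceeds that at $\pi^*$ by at least $\lambda\sigma^2(|\pi^-|+|\pi^+|/2)>0$. Hence $\hat\pi_\lambda=\pi^*$. ∎

## References

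Y. Baraud, C. Giraud, and S. Huet. Gaussian model selection with an unknown variance. *The Annals of Statistics*, 37:630–672, 2009.

A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. In *ACM Symposium on Theory of Computing*, 2014.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73, 2007.

M. Bogdan, F. Frommlet, P. Biecek, R. Cheng, J. K. Ghosh, and R. W. Doerge. Extending the modified Bayesian information criterion (mBIC) to dense markers and multiple interval mapping. *Biometrics*, 64:1162–1169, 2008.

K. W. Broman and T. P. Speed. A model selection approach for the identification of quantitative trait loci in experimental crosses. *Journal of the Royal Statistical Society, Ser. B*, 64:641–656, 2002.

J. Chen and Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95:759–771, 2008.

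Y. Fan and C. Y. Tang. Tuning parameter selection in high dimensional penalized likelihood. *Journal of the Royal Statistical Society, Ser. B*, 75:531–552, 2013.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pages 84–106. Springer, 1988.

Y. Guo, Z. Zhu, and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.

M. Hebiri and J. Lederer. How correlations influence Lasso prediction. *IEEE Transactions on Information Theory*, 59:1846–1854, 2013.

Y. Kim, S. Kwon, and H. Choi. Consistent model selection criteria on high dimensions. *Journal of Machine Learning Research*, 13:1037–1057, 2012.

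S. Roy, A. Tewari, and Z. Zhu. Understanding best subset selection: a tale of two c(omplex)ities. arXiv preprint, 2023.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.

Y. Zhang and X. Shen. Model selection procedure for high-dimensional data. *Statistical Analysis and Data Mining*, 3:350–358, 2010.
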